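# The optimal cost, under SETH, of approximating the most probable string of a k-ambiguous grammar

Claude

*Autonomous unpublished manuscript*

**Abstract**

The most probable string of a deterministic Stochastic Regular Grammar is easy to find. Casacuberta and de la Higuera proved the general problem **NP**-hard and **APX**-hard, using grammars whose ambiguity grows with the input. We determine the cost of the problem when every string has at most $k$ derivations, for each fixed $k\ge2$. A string within a factor $1+\varepsilon$ of the optimum can be found in time $\varepsilon^{-(k-1)/2}$ times a polynomial in the input size $n$ and $\log(1/\varepsilon)$. Under the Strong Exponential Time Hypothesis (SETH), the exponent $(k-1)/2$ cannot be lowered for any $k$, whatever the polynomial. This holds even for a mixture of $k$ deterministic binary grammars that differ only in their probabilities. Under the Exponential Time Hypothesis (ETH), the same construction shows that the exact, length-bounded problem has complexity $n^{\Theta(k^2\log n)}$. The results carry over to the most probable translation.

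**Keywords:** stochastic languages, stochastic translations, ambiguity, approximation schemes, fine-grained complexity.

## 1 Introduction

Classical algorithms for stochastic grammatical inference return deterministic models [2], whose most probable string is given by a shortest path. Determinism is easily lost, however: it is enough to interpolate two such models. The probability of a string then becomes a sum over derivations, and the best derivation need not give the best string.

Casacuberta and de la Higuera [4] proved that the most probable string and most probable translation problems are **NP**-hard and **APX**-hard. Related **NP**-hardness results appear in [8]. Stronger inapproximability was later obtained for hidden Markov models [14] and for transducers [12], and an algorithm polynomial in the inverse of the optimal probability was given in [10].

The reduction of [4] mixes one deterministic grammar per clause, so it says nothing about a fixed degree of ambiguity $k$. The closest work on that case is by Fijalkow, Riveros and Worrell [6], for probabilistic automata in Rabin's sense. They give a polynomial-time approximation algorithm for fixed $k$ and a quasi-polynomial exact algorithm for $k=2$. We know of no earlier lower bound on the dependence on the accuracy for fixed $k$.

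Our main result is that, under SETH, this dependence is $\varepsilon^{-(k-1)/2}$, up to an arbitrarily small change in the exponent (Theorems 1 and 2). Each additional derivation per string therefore costs a factor $1/\sqrt\varepsilon$. We also determine, under ETH, how the exponent of the exact length-bounded problem grows with $k$ (Theorem 3).

The upper bounds combine known ideas:

- the product of runs from [6];
- the square-root spacing used to approximate convex bodies [5];
- Gusfield's doubling argument [9], which is applied to stochastic paths in [16] and extended to more parameters in [1, 7].

The lower bound starts from the three-fold recursion by which Carstensen [3] and Mulmuley and Shah [15] obtain many parametric shortest paths. We follow the account in [7], which also uses a variance argument. Sharing a memory among several automata goes back to Kozen [13]; see also [17].

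The main new step places about $\varepsilon^{-(k-1)/2}$ strings on one level surface of the probability, to within $o(\varepsilon)$, using a grammar of size $\varepsilon^{-o(1)}$. These strings encode truth assignments. The grammar cannot remember an assignment, but it can consult it repeatedly, and any inconsistency lowers the probability by a relative amount greater than $\varepsilon$.

## 2 The Most Probable String Problem under Bounded Ambiguity

**Definition 1:** A *Stochastic Regular Grammar* (SRG) $G$ has a set $N$ of non-terminals, a start symbol $S$, and rules $A\to aB$ and $A\to a$. Rules have positive rational probabilities, summing to 1 for each left-hand side. The probability of a derivation is the product over its rules, and $pr_G(w)$ is the sum over the derivations of $w$.

**Definition 2:** $G$ is *$k$-ambiguous* if no string has more than $k$ derivations. It is *deterministic* if each non-terminal has at most one rule for each terminal. It is a *$k$-mixture* if its start rules $S\to0S_1,\dots,S\to0S_k$ lead into $k$ disjoint deterministic grammars, its *components*.

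Every $k$-mixture is $k$-ambiguous. Throughout, $k$ is fixed and $n$ is the bit length of the instance, excluding $\varepsilon$. We consider the following restrictions of problems from [4].

**Problem** $k$-MaxPS.
**Instance** A $k$-ambiguous SRG $G$ and a rational $\varepsilon\in(0,1]$.
**Solution** A string $w$ with $pr_G(w)\ge\max_{w'}pr_G(w')/(1+\varepsilon)$.

**Problem** $k$-MPS.
**Instance** A $k$-ambiguous SRG $G$ and a rational $p$.
**Question** Does some $w$ with $|w|\le|N|$ satisfy $pr_G(w)\ge p$?

ETH states that, for some $a_0>0$, 3-SAT on $v$ variables has no $O(2^{a_0v})$ algorithm. SETH states that, for every $\eta>0$, there is a clause width for which SAT has no $O(2^{(1-\eta)v})$ algorithm [11].

### 2.1 An approximation scheme

For $1\le j\le k$, define a graph $H_j$ as follows.

- A vertex consists of non-terminals $A_1,\dots,A_j$ and a set $\Pi$ of pairs of indices. The source is $(S,\dots,S,\emptyset)$.
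- An edge applies one rule to each $A_i$, all with the same terminal. It adds to $\Pi$ the pairs whose rules differ.
- Either all these rules have the form $A\to aB$, or all have the form $A\to a$. In the second case the edge leads to a sink, and exists only if $\Pi$ then contains all pairs.

The graph has $O(n^k)$ vertices and edges. A source-to-sink path is a list of $j$ distinct derivations of one string $w$. If their probabilities are $p_1,\dots,p_j$, the *value* of the path is $\sum_ip_i$. This is at most $pr_G(w)$, with equality when the list is complete.

Deleting a cycle decreases no $p_i$. Hence the maximum of $pr_G$ is the value of a simple path in some $H_j$.

**Theorem 1:** $k$-MaxPS can be solved in time $\varepsilon^{-(k-1)/2}(n+\log(1/\varepsilon))^{O(k)}$.

**Proof of Theorem 1:** Let $M=\lceil6k/\sqrt\varepsilon\rceil$. For each $j\le k$, consider the probability vectors $\mu\in\mathbb R^j$ in which all coordinates but one are squares of multiples of $1/M$. There are $O(\varepsilon^{-(k-1)/2})$ of them.

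For each $\mu$, find a path of $H_j$ maximizing $\sum_i\mu_i\ln p_i$ to within $\varepsilon/4$. This is a shortest path problem with non-negative costs, and it suffices to approximate each cost from above to within $\varepsilon/(4|H_j|)$. Return the most probable of the strings found.

Let an optimal path have probabilities $p_i^*$ and value $p^*$. Put $\mu_i^*=p_i^*/p^*$, and let $i_0$ index the largest coordinate. For $i\ne i_0$ take $\mu_i=(\lfloor M\sqrt{\mu_i^*}\rfloor/M)^2$, and give the remainder to $i_0$. Then $0\le\mu_i^*-\mu_i\le2\sqrt{\mu_i^*}/M$ for $i\neq i_0$. Also $0\le\mu_{i_0}-\mu_{i_0}^*\le2\sqrt k/M$ and $\mu_{i_0}^*\ge1/k$. Therefore

$$\sum_i\mu_i\ln\frac{\mu_i}{\mu_i^*}\le\sum_i\frac{(\mu_i-\mu_i^*)^2}{\mu_i^*}\le\frac{4k+4k^2}{M^2}\le\frac\varepsilon4 .$$

By Jensen's inequality, the path found for this $\mu$ satisfies

$$\ln\sum_ip_i\ge\sum_{\mu_i>0}\mu_i\ln\frac{p_i}{\mu_i}\ge\sum_{\mu_i>0}\mu_i\ln\frac{p_i^*}{\mu_i}-\frac\varepsilon4\ge\ln p^*-\frac\varepsilon2 .$$

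Finally, $e^{\varepsilon/2}\le1+\varepsilon$. ▽

### 2.2 Reading an assignment without storing it

Fix $k\ge2$, an integer $c\ge1$ and a clause width. Let $\varphi$ be a CNF formula of that width with $v$ variables, and hence with polynomially many distinct clauses. Let $h$ be the least integer with $v\le ck(k-1)h^2$. Put

$$b=ckh,\qquad B=2^b,\qquad m=hb,\qquad K=2^{b+4h},$$

$$s=2^{-kh^2},\qquad\delta_\ell=sK^{-\ell},\qquad\varepsilon=s^{2c+7}.$$

Note that $\delta_h\ge s^{c+3}$. In the construction, asymptotic notation refers to $h\to\infty$, with constants depending on $k$, $c$ and the width. We assume $h$ large, since small formulas can be solved directly.

After adding dummy variables, split the variables into $k-1$ groups of $m$. An assignment $z\in\{0,1\}^m$ to one group is a list of $h$ digits $d_1,\dots,d_h\in\{0,\dots,B-1\}$. We represent it by the number

$$t=\sum_{\ell=1}^h\delta_\ell d_\ell=\sum_{i=1}^m\sigma_iz_i .$$

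A bit of $d_\ell$ has *level* $\ell$, and its weight $\sigma_i$ is $\delta_\ell$ times a power of two. Bits are numbered in order of non-decreasing level. We have $\sum_i\sigma_i\le s$.

The following non-deterministic procedure acts on one global integer register $r$.

> Walk($\ell$): if $\ell=0$, return. Otherwise:
> call Walk($\ell-1$); guess a digit $d$ and add it to $r$;
> call Walk($\ell-1$); guess a digit $d'$ and subtract it from $r$;
> call Walk($\ell-1$).

A *reading* sets $r=0$ and calls Walk($h$). Throughout a reading, $|r|<U:=3^hB$.

Consider a call of level $\ell\ge1$. Let $r_0,r_1,r_2$ be the register values when its three children are called, and let $\hat r$ be the value just before $d$ is added. We attach three numbers to each call. They are zero at level 0. At level $\ell$, with subscripts referring to the children, they are

$$\begin{aligned}
X&=\tfrac13(X_0+X_1+X_2)+\tfrac12\delta_\ell(2r_1-r_0-r_2),\\
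Y&=\tfrac13(Y_0+Y_1+Y_2)+\delta_\ell(2Z_1-Z_0-Z_2)+\tfrac12\delta_\ell^2(d^2+d'^2),\\
Z&=Z_0+\delta_\ell\,\hat r\,d .
\end{aligned}\tag{1}$$

**Example 1.** At level 1 we have $X=\delta_1(d+d')/2$ and $Y-X^2=\delta_1^2(d-d')^2/4$. The point $(X,Y)$ lies on the parabola $Y=X^2$ if the guesses agree, and above it otherwise.

Each group will be read $T$ times, where $T$ is polynomial in $h$. Let $\bar X,\bar Y$ be the averages of $X,Y$ over the $T$ top-level calls. Put $W=3^hT$. For large $h$ we have $K\ge104\,UW$.

The readings are *consistent* if, for each $\ell$, all digits guessed at level $\ell$ in all $T$ readings have the same value $d_\ell$.

**Lemma 1:**

(i) For consistent readings, $(\bar X,\bar Y)=(t,t^2)$, where $t=\sum_\ell\delta_\ell d_\ell$.

(ii) Otherwise, let $j$ be the least level at which two digits differ, and let $\tau=\sum_{\ell<j}\delta_\ell d_\ell$. Then
$$|\bar X-\tau|\le B\delta_j\qquad\text{and}\qquad\bar Y-\bar X^2\ge\frac{\delta_j^2}{4W}.$$

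**Proof of Lemma 1:** For a real $\lambda$ and a call entered with register value $r$, define

$$X^\lambda=X-\lambda,\qquad Y^\lambda=Y-2\lambda X+\lambda^2,\qquad Z^\lambda=Z-\lambda r .$$

Substitution shows that these quantities again satisfy (1). Moreover, $Y^\lambda-(X^\lambda)^2=Y-X^2$.

Call a call *exact at $\lambda$* if it restores the register and $X^\lambda=Y^\lambda=Z^\lambda=0$. Calls of level 0 are exact at 0. Suppose the three children of a level-$\ell$ call are exact at $\lambda$. Then $r_0=\hat r=r$, $r_1=r+d$ and $r_2=r+d-d'$, so (1) gives

$$X=\lambda+\delta_\ell\frac{d+d'}2,\qquad Y=\frac{(\lambda+\delta_\ell d)^2+(\lambda+\delta_\ell d')^2}2,\qquad Z=r(\lambda+\delta_\ell d).\tag{2}$$

If $d=d'$, the call is exact at $\lambda+\delta_\ell d$. Induction proves (i). In case (ii), it shows that all calls of level $j-1$ are exact at $\tau$.

Let $d_*$ and $d_*+\Delta$ be the least and greatest digits of level $j$, so $\Delta\ge1$. Take $\lambda=\tau+\delta_jd_*$, and write $f=d-d_*\in[0,\Delta]$ for the shifted digits of level $j$. By (2), a call of level $j$ has

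$$X^\lambda=\delta_j\frac{f+f'}2,\qquad Y^\lambda=\delta_j^2\frac{f^2+f'^2}2,\qquad Z^\lambda=\delta_jrf .$$

Since $\sum_{\ell>j}\delta_\ell\le2\delta_j/K$, every call of level at least $j$ satisfies

$$|Z^\lambda|\le\delta_jU\Delta+2\delta_jUB/K\le2\delta_jU\Delta .$$

Let $\mathbb E$ denote the average over all level-$j$ digits. Unwinding (1) down to level $j$ gives

$$|\bar X^\lambda-\delta_j\mathbb Ef|\le\frac{4\delta_jU}K,$$

$$|\bar Y^\lambda-\delta_j^2\mathbb Ef^2|\le\sum_{\ell>j}\left(8\delta_\ell\delta_jU\Delta+\delta_\ell^2B^2\right)\le\frac{17\delta_j^2U\Delta}K .$$

The first inequality implies $|\bar X-\tau|\le B\delta_j$. There are at most $W$ digits of level $j$, and two of them differ by $\Delta$. Their variance is thus at least $\Delta^2/(2W)$. Consequently,

$$\bar Y-\bar X^2\ge\delta_j^2\left(\frac{\Delta^2}{2W}-\frac{17U\Delta}K-\frac{8U\Delta}K-\frac{16U^2}{K^2}\right)\ge\delta_j^2\left(\frac{\Delta^2}{2W}-\frac{26U\Delta}K\right)\ge\frac{\delta_j^2}{4W}.\quad▽$$

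### 2.3 From the parabola to a sum of probabilities

The curve we need is not a parabola. With $F(x)=\ln\cosh x$,

$$\tfrac12e^{x-y}+\tfrac12e^{-x-y}=e^{F(x)-y},$$

so these two terms sum to 1 exactly when $y=F(x)$. The point of this curve with slope $\lambda$ is

$$\Gamma(\lambda)=\left(\operatorname{artanh}\lambda,\ -\tfrac12\ln(1-\lambda^2)\right)=\Big(\sum_{q\text{ odd}}\frac{\lambda^q}q,\ \sum_{q\ge2\text{ even}}\frac{\lambda^q}q\Big).$$

Using only the parabola $(\lambda,\lambda^2/2)$ would confine us to a very short arc and lose the exponent. We therefore add higher-order terms, computed from the readings themselves.

Let $D=2c+8$, and let $C=(C_1,C_2)$ consist of the terms of $\Gamma$ of degrees $3,\dots,D$. On $[0,s]$ we have

$$\Gamma(\lambda)=(\lambda,\lambda^2/2)+C(\lambda)+O(s^{D+1}),\tag{3}$$

$$C'(\lambda)=C_1'(\lambda)\,(1,\lambda),\qquad C_1'=O(s^2),\qquad C''=O(s).\tag{4}$$

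Expand $C(\sum_i\sigma_iz_i)$ and use $z_i^2=z_i$ to obtain

$$C\Big(\sum_i\sigma_iz_i\Big)=\sum_{1\le|I|\le D}C_I\prod_{i\in I}z_i .$$

The vectors $C_I$ have non-negative rational coordinates, and there are polynomially many.

To *query* a bit of level $\ell$, perform a reading of its group and report the corresponding bit of the first digit guessed at level $\ell$. The complete computation is as follows.

1. For each clause of $\varphi$, query all its variables. Reject if the answers falsify the clause.
2. For each group and each $i\le m$, query $z_i$ **once**, obtaining $\zeta_i$. Then, for every $I$ with $\max I=i$ and $|I|\le D$, query the bits of $I\setminus\{i\}$. If $\zeta_i$ and all these answers are 1, add $C_I$ to the group's *correction*.
3. Add dummy readings so that every group is read exactly $T$ times, and accept.

The schedule of readings does not depend on the answers, and $T$ is polynomial in $h$. The *point* of a group is

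$$(x,y)=(\bar X,\bar Y/2)+\text{correction}.$$

Put $\gamma=s^{2c+6}/(16W)$. Then $s^{D+1}=o(\varepsilon)$ and $\varepsilon=o(\gamma)$.

**Lemma 2:** If the readings of a group are consistent, then $|y-F(x)|=O(s^{D+1})$. Otherwise $y-F(x)\ge\gamma$.

**Proof of Lemma 2:** In the consistent case, the correction is $C(t)$. The claim follows from Lemma 1(i), equation (3) and $|F'|\le1$.

Otherwise take $j$ and $\tau$ from Lemma 1(ii). Call a bit *coarse* if its level is below $j$, and *fine* otherwise. All queries to a coarse bit receive the same answer. The weights of the fine bits sum to at most $\rho:=2B\delta_j$. We split the correction according to the number of fine indices in $I$.

- Sets with no fine index contribute $C(\tau)$.
- If $i$ is the only fine index of $I$, then $i=\max I$. All such sets use the same answer $\zeta_i$. Together they contribute
$$\zeta_i\big(C(\tau+\sigma_i)-C(\tau)\big)=\zeta_i\sigma_iC'(\tau)+O(s\sigma_i^2).$$
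- Sets with at least two fine indices contribute $O(s\rho^2)$, whatever the answers. To see this, let $\sigma'$ and $\sigma''$ be the total coarse and fine weights. By non-negativity, the sum of all these $C_I$ is coordinatewise at most $C(\sigma'+\sigma'')-C(\sigma')-\sigma''C'(\sigma')$, and (4) applies.

Hence the correction equals

$$C(\tau)+\kappa\,C_1'(\tau)(1,\tau)+O(s\rho^2),\qquad\kappa=\sum_{i\text{ fine}}\zeta_i\sigma_i\in[0,\rho].$$

Thus, to first order, wrong answers only move the point along the tangent at $\Gamma(\tau)$.

Write $\Gamma(\tau)=(x^*,y^*)$, $\xi=\bar X-\tau$, $V=\bar Y-\bar X^2$ and $E=s\rho^2+s^{D+1}$. Then $|\xi|\le\rho$, and (3) gives

$$\begin{aligned}
x-x^*&=\xi+\kappa C_1'(\tau)+O(E),\\
y-y^*&=\tau\big(\xi+\kappa C_1'(\tau)\big)+\tfrac12\xi^2+\tfrac12V+O(E).
\end{aligned}$$

In particular, $(x-x^*)^2=\xi^2+O(E)$. Since $F(x^*)=y^*$, $F'(x^*)=\tau$ and $F''\le1$,

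$$y-F(x)\ge y-y^*-\tau(x-x^*)-\tfrac12(x-x^*)^2\ge\tfrac12V-O(E).$$

Lemma 1 gives both $V\ge\rho^2/(16B^2W)$ and $V\ge4\gamma$. As $sB^2W=o(1)$ and $s^{D+1}=o(\gamma)$, we have $E=o(V)$. Therefore $y-F(x)\ge V/4\ge\gamma$. ▽

We now combine the points $(x_g,y_g)$ of the $k-1$ groups into $k$ terms. Set

$$\omega_i=2^{-i},\qquad u_i=x_i-y_i-\sum_{g<i}(x_g+y_g)\qquad(i<k),$$

$$\omega_k=2^{-(k-1)},\qquad u_k=-\sum_{g<k}(x_g+y_g).$$

The $\omega_i$ sum to 1. Define $\Phi=\sum_{i=1}^k\omega_ie^{u_i}$.

**Lemma 3:** If $\varphi$ is satisfiable, some accepting computation has $\Phi=1+o(\varepsilon)$. If it is not, every accepting computation has $\Phi\le1-\Omega(\gamma)$.

**Proof of Lemma 3:** Put $\alpha_g=\frac12e^{x_g-y_g}$ and $\beta_g=\frac12e^{-x_g-y_g}$. Then

$$\Phi=\alpha_1+\beta_1\big(\alpha_2+\beta_2(\cdots(\alpha_{k-1}+\beta_{k-1})\cdots)\big),$$

and telescoping gives

$$\Phi-1=\sum_{g<k}\left(e^{F(x_g)-y_g}-1\right)\prod_{g'<g}\beta_{g'} .$$

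By (1), $x_g$ and $y_g$ have magnitude at most $s2^{O(h)}=o(1)$. So each $\beta_g$ is $\frac12+o(1)$.

A satisfying assignment gives an accepting computation that is consistent in every group. If $\varphi$ is unsatisfiable, a computation that passes step 1 must be inconsistent in some group. Lemma 2 gives both conclusions. ▽

### 2.4 The grammar

We first express the computation as a *program*. A program has finitely many control states and a row of binary cells, initially zero. An instruction $\iota$ applies in one control state, when one specified cell has a specified value. It rewrites that cell, changes the control state, and adds a fixed vector $u(\iota)\in\mathbb Q^k$ to a running total. The total is never inspected. Several instructions may apply at once.

Our computation uses $2b+4h+1$ cells:

- $2h$ cells for the stack, recording which child is active at each level;
- $b+2h+1$ cells for $r$, in two's complement;
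- $b$ cells for the digit just guessed, which is discarded before the next recursive call.

The control records the place in the schedule, the current level, the progress of an arithmetic operation, and a constant number of answer bits.

To accumulate $(u_1,\dots,u_k)$, unwind (1). Each of $\bar X,\bar Y$ is a sum of rational constants times $r$, $d^2$, $d'^2$ or $\hat rd$, and each term can be added while its factors are in memory. For the first three kinds, the constant depends only on the level and the position within the call.

The product $\hat rd$ of a level-$i$ call enters $Y$ through some of the call's ancestors. An ancestor of level $\ell$ contributes precisely when the call is one of its children, or descends from one of them through first children only. The constant depends only on $i$, $\ell$ and that child. The program obtains this information by scanning the stack.

Expanded in bits, each term is a sum of polynomially many constants times products of at most two cells. Instructions that test these cells add the constants. The vectors $C_I$ are constants too, and the $u_i$ are linear in all these quantities.

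The program therefore has $\mathrm{poly}(h)$ states and instructions, and its runs have at most $\Lambda=3^h\mathrm{poly}(h)$ steps. Add idle instructions of weight zero at the accepting state, so that accepting runs can be padded to exactly $\Lambda$ steps. Every $u(\iota)$ has magnitude at most $s2^{O(h)}$, whence

$$\Lambda\max_{\iota,i}|u_i(\iota)|=o(1).\tag{5}$$

Choose rationals $\theta_i(\iota)$ of $O(h^2)$ bits with $|\ln\theta_i(\iota)-u_i(\iota)|\le s\varepsilon/\Lambda$. Give the instructions distinct binary codewords of a common length $q=O(\log h)$. Choose sets of cells $\mathcal B_1,\dots,\mathcal B_k$ that together cover the memory.

The grammar $G_\varphi$ is the following $k$-mixture over $\{0,1\}$.

- The rule $S\to0S_i$ has probability $\omega_i$. Component $i$ then generates $\Lambda$ blocks of $q+1$ letters, followed by one final letter.
- A non-terminal of component $i$ records the position in the string. It also records either the mark *failed*, or the control state, the contents of $\mathcal B_i$ and the current partial codeword.
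- The first $q$ letters of each block are uniform. The component fails unless they encode an instruction $\iota$ for the current control state. It also fails if $\iota$ tests a cell of $\mathcal B_i$ for the wrong value.
- If it has not failed, it ends the block with 0 with probability $\theta_i(\iota)/2$, and executes $\iota$ on its recorded data. With the remaining probability it ends the block with 1 and fails.
- A failed component generates uniform letters.
- The final letter is 0 with probability 1 if the component has not failed and its control state is accepting. Otherwise the final letter is uniform.

The grammar is acyclic. All its strings have length $L=\Lambda(q+1)+2$, so $L\le|N|$. It can be constructed in time $2^{O(h)}$. Put $p_0=2^{-\Lambda(q+1)}$.

**Lemma 4:** If $\varphi$ is satisfiable, then $\max_w pr_{G_\varphi}(w)\ge p_0(1-\varepsilon/2)$. Otherwise $\max_w pr_{G_\varphi}(w)\le p_0(1-3\varepsilon)$.

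**Proof of Lemma 4:** By (5), each component gives any string probability at most $p_0(1+o(1))$. The bound is halved if the component's final letter is uniform. So a string for which this happens in some component has probability at most $p_0(1-2^{-k})(1+o(1))$.

Every cell is checked by some component. The remaining strings of positive probability therefore encode exactly the padded accepting runs. Such a string has probability

$$p_0\sum_i\omega_i\prod_{\iota\text{ in the run}}\theta_i(\iota)=p_0\,\Phi\cdot(1+O(s\varepsilon)).$$

Apply Lemma 3 and $\varepsilon=o(\gamma)$. ▽

**Theorem 2:** Assume SETH. For every $k\ge2$ and $\eta>0$, no algorithm solves $k$-MaxPS in time

$$\varepsilon^{-(k-1)/2+\eta}\;n^{o(\log n)} .$$

This holds even for acyclic $k$-mixtures over two letters whose components have the same rules, up to renaming, and differ only in their probabilities. The probabilities need only $O(\log^2n)$ bits.

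**Proof of Theorem 2:** We may assume $\eta<(k-1)/2$. Choose $c$ so large that

$$\vartheta:=\Big(1+\frac7{2c}\Big)\Big(1-\frac{2\eta}{k-1}\Big)<1 .$$

Let every $\mathcal B_i$ be the whole memory. The components then have the same rules, and $\log n=\Theta(h)=\Theta(\sqrt v)$.

Run the supposed algorithm on $(G_\varphi,\varepsilon)$ and compute the probability of its answer. By Lemma 4, this exceeds $p_0(1-2\varepsilon)$ if and only if $\varphi$ is satisfiable.

We have $1/\varepsilon=2^{(2+7/c)m}$ and $(k-1)m=v+O(\sqrt v)$, while $n^{o(\log n)}=2^{o(v)}$. The total time is therefore $2^{\vartheta v+o(v)}$. Since $\vartheta$ does not depend on the clause width, this contradicts SETH. ▽

**Remark.** Both theorems also hold for approximating the value of the $k$-ambiguous Rabin automata of [6]. Theorem 1 uses only that weights are at most 1, so it applies after adding start and end markers. For Theorem 2, let the automaton read instructions as letters. Component $i$ executes a legal instruction with probability $(1-1/\Lambda)\theta_i(\iota)$, which is at most 1 by (5), and otherwise rejects. This replaces $p_0$ by $(1-1/\Lambda)^\Lambda\ge1/4$, so the lower bound covers additive error as well.

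### 2.5 The exact problem

For very small $\varepsilon$, an exact algorithm becomes faster than the approximation scheme. The same construction determines its exponent up to a constant factor.

**Theorem 3:** $k$-MPS can be solved in time $n^{O(k^2\log n)}$. Assuming ETH, there is an absolute constant $a>0$ such that, for every $k\ge2$, it cannot be solved in time $O(n^{ak^2\log_2n})$, even on acyclic binary $k$-mixtures.

**Proof of Theorem 3:** *Lower bound.* Take $c=1$ and clause width 3. Let the $\mathcal B_i$ partition the memory as evenly as possible, so that each has at most $4h+2$ cells. With threshold $p=p_0(1-2\varepsilon)$, the instance has size

$$n\le3^h2^{4h}\mathrm{poly}(h)\le2^{6h}.$$

Since $k^2h^2\le(2+o(1))v$, the supposed algorithm decides $\varphi$ in time $2^{(72a+o(1))v}$. For $a=a_0/73$ this contradicts ETH.

*Upper bound.* Add a length counter to each $H_j$. The graph becomes acyclic, with depth at most $n$ and with $n'=n^{O(k)}$ vertices and edges.

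Let $Q$ be the product of the denominators of the rule probabilities. Values of paths are multiples of $Q^{-n}$ in $(0,1]$. Replace the logarithm of each rule probability by a rational within $Q^{-n}/(8n)$ of it. Each path now has a vector $u\in\mathbb Q^j$, and a path maximizing $\sum_ie^{u_i}$ still has maximum true value.

By convexity, the maximum is attained at a vertex of the convex hull of the path vectors. That vertex maximizes $\mu\cdot u$ uniquely for some *generic* $\mu$, meaning one that is orthogonal to no non-zero difference of path vectors.

A *table of order $i$* assigns to each ordered pair of vertices a path of at most $2^i$ edges between them, when one exists. Empty paths are allowed. We maintain a list of tables such that, for every generic $\mu$, some table has all its entries $\mu$-optimal.

Given a table of order $i$, each pair has at most $n'$ candidates for order $i+1$, obtained by concatenating two entries. Comparing candidates with different vectors gives at most $n'^4$ hyperplanes in $\mathbb R^j$. They form $O(n'^{4j})$ open cells. These can be listed in time $n^{O(k^2)}$ by inserting the hyperplanes one at a time and using linear programming.

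Each cell selects a best candidate for every pair, and so determines a table of order $i+1$. This preserves the invariant. The tables of order 0 are obtained in the same way by comparing parallel edges.

After $\lceil\log_2n\rceil$ rounds there are $n^{O(k^2\log n)}$ tables. Evaluating the strings of their source-to-sink entries exactly, for every $j\le k$, gives the optimum. ▽

## 3 Translation Schemes of Bounded Ambiguity

**Definition 3:** A *Stochastic Regular Syntax-Directed Translation Scheme* has rules $(A\to aB,\ oB)$ and $(A\to a,\ o)$, where $a$ is an input letter and $o$ is a possibly empty output string. Probabilities are normalized as in Definition 1. The probability of a pair of strings is the sum over its derivations, called *translation forms*. The scheme is *$k$-ambiguous* if every pair has at most $k$ translation forms.

A given input may still have exponentially many translations. Problem $k$-MaxPT asks, for a $k$-ambiguous scheme and an input string, for a translation within a factor $1+\varepsilon$ of the most probable. Problem $k$-MPT is the threshold question of [4], in which the output length is at most $|N|$ times the longest output of a rule.

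**Theorem 4:** The bounds of Theorems 1 and 2 hold for $k$-MaxPT, and those of Theorem 3 hold for $k$-MPT. The lower bounds assume SETH and ETH respectively, and hold with one input letter and two output letters.

**Proof of Theorem 4:** For the lower bounds we apply the reduction of [4] to $G_\varphi$. Every rule reads a letter $e$ and outputs its former terminal, and the input is $e^L$. Probabilities and ambiguity are preserved, and the size grows by a constant factor.

For the upper bounds, form the acyclic graph on pairs (non-terminal, input position). Subdivide its edges so that each emits at most one letter, keeping the probability on the first piece. Define a weighted grammar on its vertices:

- $A\to aB$ has the total weight of the paths from $A$ to $B$ that emit exactly $a$, on their last edge;
- $A\to a$ has the total weight of the paths from $A$ to the final vertex that emit exactly $a$.

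Rules of weight zero are omitted. The weights are computable in polynomial time. They are at most 1, being sums over prefix-free sets of paths.

The derivations of a non-empty output correspond to the classes of a partition of its translation forms. So the grammar is $k$-ambiguous and gives each such output its correct probability. The empty output is evaluated separately. Neither algorithm above uses normalization, and both apply, with the length counter set to the required bound. ▽

## 4 Conclusions

The hardness found in [4] persists, in a precise quantitative form, when non-determinism is reduced to one initial choice among $k$ deterministic grammars. Under SETH, the optimal exponent of $1/\varepsilon$ for the most probable string or translation is $(k-1)/2$, and solving one shortest path problem for each point of a grid attains it. Under ETH, the exact length-bounded problems have complexity $n^{\Theta(k^2\log n)}$.

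Two quantitative questions remain. One is the best power of $n$ that can accompany $\varepsilon^{-(k-1)/2}$. The other is the constant in the exponent of the exact problem.
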